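# Long-Horizon Gradients for the Data Harvesting Problem: The Effect of Ties and a Consistent Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-horizon behavior of the exact sample gradient in the data harvesting problem. Agents follow closed curves at unit speed, and each target connects to the in-range agent that arrived first. We assume smooth nondegenerate curve families, bounded stationary ergodic arrivals, and queues that empty within a bounded time. For almost all parameters and departure times, the cost converges as the horizon $T$ grows and its sample gradient is unbiased for every $T$. Nevertheless, the gradient can grow linearly in $T$. We find its exact growth rate, which is determined by the cost of ties between agents, even though no tie occurs. In an example with two identical agents on ellipses, gradient descent multiplies the queueing cost by an arbitrarily large factor. Finally, we give a corrected estimator that converges to the gradient of the long-run cost, under the same assumptions and again almost everywhere.

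## I. Introduction

Mobile agents are often used to carry data from scattered sensors to a base. Khazaeni and Cassandras [1], [2] plan their motion by giving each agent a parametric curve, such as an ellipse or a Fourier curve, to be traversed at unit speed. The parameters are adjusted by gradient descent on the average cost over $[0,T]$, with gradients supplied by Infinitesimal Perturbation Analysis (IPA) [3]. A similar design is used for persistent monitoring in [4]. The method is justified by the unbiasedness of the sample gradient at a fixed horizon. Since harvesting is meant to continue indefinitely, it is natural to ask what this gradient measures when $T$ is large.

Related questions have been studied in several settings. For regenerative queueing systems, IPA is strongly consistent under continuity conditions [5], but it can converge to a wrong value when changes in event order matter [6]. Discontinuous sample costs can be handled by conditioning [7], by a change of variables [8], or by integration by parts [9]. For a limit cycle whose period depends on the parameter, the derivative of a time average has a persistent bounded error, which windowing [10] or time dilation [11] removes. Adjoint formulas for periodic orbits and smooth invariant tori are given in [12], and exponential growth of gradients is known for chaotic systems [13]. In persistent monitoring, steady-state gradients are available when the agents share one period [14].

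In this paper, we show that two features of the model in [1] combine to produce a different behavior. Unit speed gives each agent its own parameter-dependent period. Exclusive connections make the route of a batch of data to the base depend on which agent reaches the target first. Under the assumptions of Section II, we obtain three results.

1. For almost all parameters and departure times, the gradient divided by $T$ has an explicit limit (Theorem 1). The limit can be nonzero, although the queues have finite memory and the motion is not chaotic.
2. In a two-agent example, the derivative is negative wherever it exists, although the cost at the right end of the parameter interval is an arbitrarily large multiple of the cost at the left end (Theorem 2).
3. Two additional terms, computed from entry times, make the estimator strongly consistent almost everywhere (Theorem 3). The construction combines time dilation with the change of variables idea of [8], [9].

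To our knowledge, neither the growth law nor a consistent estimator was known for this system.

Section II presents the model, and Section III derives the growth law. Section IV gives the example, and Section V gives the corrected estimator. Section VI concludes.

## II. Problem Formulation

There are $N$ agents, $M$ targets and a base. Agent $j$ follows a closed curve of length $L_j(\Theta_j)$ with arc length parameterization $\gamma_j(\Theta_j,\cdot)$. Its position is
$$s_j(t)=\gamma_j(\Theta_j,t-d_j),\qquad t\in\mathbb R, \tag{1}$$
where $d_j$ is a departure delay. We write $\nabla_j=\partial/\partial\Theta_j$ and $\partial_j=\partial/\partial d_j$.

Given the trajectories, the queues of different targets in [1] do not interact. We therefore fix one target and omit its index. For $M$ targets, the costs, tie costs and estimators below are summed over the targets.

Agent $j$ can collect at rate $\mu_jP_j(t)$ and deliver at rate $\beta_jP_{Bj}(t)$. The factors $P_j$ and $P_{Bj}$ are Lipschitz functions of its distances to the target and to the base. Each is positive in an open disc, called the range, and zero elsewhere. The two ranges are disjoint. The profile used in the experiments of [1] is
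$$p(D)=\max(0,1-D/r). \tag{2}$$

A *visit* is a maximal time interval that an agent spends in the target's range, and an *entry* is the start of a visit. In [1], only one agent is connected to a target at a time, and an entering agent does not displace it. We take waiting agents to connect in order of entry. A *tie* is a simultaneous entry by two agents, and it may be resolved either way. Let $\chi_j(t)$ indicate that agent $j$ is connected.

Data arrive at rate $\sigma(t)\ge0$, and $A(t)=\int_0^t\sigma$. Let $\Psi[x](t)=x(t)-\min_{0\le s\le t}x(s)$ be the reflection map. Starting empty, the target and on-board queues are
$$X=\Psi\Big[A-\int_0^{\cdot}\sum_j\chi_j\mu_jP_j\,dt\Big],\qquad Z_j=\Psi\Big[\int_0^{\cdot}\chi_j\,d(A-X)-\int_0^{\cdot}\beta_jP_{Bj}\,dt\Big]. \tag{3}$$
The delivered amount is $Y=A-X-\sum_jZ_j$. The running cost $\alpha X-(1-\alpha)Y$ of [1], with $\alpha\in[0,1]$, thus differs by an uncontrollable term from the integrand $Q$ of our *queueing cost*
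$$\mathcal L_T=\frac1T\int_0^TQ(t)\,dt,\qquad Q=X+(1-\alpha)\sum_jZ_j. \tag{4}$$
The objective in [1] also has idling and terminal terms, which we discuss in Remark 1.

We let $\Theta=(\Theta_1,\dots,\Theta_N)$ range over a compact box and make the following assumptions.

**(B1)** The functions $\gamma_j$ and $L_j$ are $C^1$. Each curve enters the base's range and meets the boundary of the target's range only transversally.

By the implicit function theorem, the entry times of agent $j$ then have the form
$$\tau=d_j+e(\Theta_j)+kL_j(\Theta_j),\qquad k\in\mathbb Z, \tag{5}$$
for finitely many $C^1$ functions $e$, which we call *entry types*. Exit times have the same form.

**(B2)** The gradient of $L_j$ is nonzero almost everywhere. So is the gradient of the time between any two distinct entries of agent $j$.

**(B3)** The process $\sigma$ is bounded, piecewise continuous, stationary and ergodic, and does not depend on $(\Theta,d)$.

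**(B4)** There is a constant $H\ge\max_{j,\Theta}L_j$ with the following property. If the system is started empty at any time, each of $X,Z_1,\dots,Z_N$ vanishes somewhere in every later interval of length $H/2$. This holds for all parameters, delays, arrival paths and resolutions of ties.

With one visit per lap, the second part of (B2) follows from the first. If some agent visits the target, every queue is offered a service capacity bounded below in each interval of length $3\max_jL_j$. Hence (B4) holds whenever the bound on $\sigma$ is small enough.

Throughout, *almost everywhere* (a.e.) refers to Lebesgue measure in $(\Theta,d)$ and the law of $\sigma$.

## III. Objective Function Gradient

### A. Sample Derivatives

Let $F(\Theta,d,\sigma)$ be the value of $Q$ at time $0$ when the queues start empty at time $-H$. It is $L_j$-periodic in each $d_j$. Write $\sigma_t=\sigma(t+\cdot)$ and $\mathbf 1=(1,\dots,1)$.

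**Proposition 1.** *Under (B1), (B3) and (B4), the following hold, with constants uniform in $\Theta$, $\sigma$, $t$ and bounded $d$.*

*(i) For $t\ge H$, $Q(t)=F(\Theta,d-t\mathbf 1,\sigma_t)$.*

*(ii) $F$ is bounded. Near any $(\Theta,d)$ it equals one of finitely many Lipschitz functions, selected by the order of the entries in $[-2H,0]$. In particular, it is locally Lipschitz if these entries have no tie.*

*(iii) If there is no tie in $[t-2H,t]$, then $Q(t)$ is locally Lipschitz in $(\Theta,d)$ with constant $O(1+t)$. If it is also differentiable in $(\Theta_j,d_j)$, then*
$$\partial_jQ(t)=O(1),\qquad \nabla_jQ(t)=t\,\frac{\nabla_jL_j}{L_j}\,\partial_jQ(t)+O(1). \tag{6}$$

*Proof:* See Appendix I.

Call $\Theta$ *nonresonant* if both of the following hold:

- no sum $\sum_jn_j/L_j$ with $n\in\mathbb Z^N\setminus\{0\}$ is an eigenfrequency of the shift flow $\sigma\mapsto\sigma_t$;
- no time between two distinct entries of one agent equals a time between two entries of another.

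The eigenfrequencies form a countable set containing $0$. The functions in (B2) have null level sets, so almost every $\Theta$ is nonresonant by Fubini's theorem.

Let $\bar E$ denote expectation when the delays are independent of each other and of $\sigma$, with $d_j$ uniform on $[0,L_j)$. We define the *long-run cost* by $\bar J(\Theta)=\bar E[F]$.

**Proposition 2.** *Assume (B1)–(B4). Almost everywhere, $\mathcal L_T\to\bar J(\Theta)$, and $\mathcal L_T$ is differentiable for every $T$, with*
$$\nabla_j\mathcal L_T=\frac1T\int_0^T\nabla_jQ(t)\,dt. \tag{7}$$
*For almost every $(\Theta,d)$ this gradient is unbiased: $E[\nabla_j\mathcal L_T]=\nabla_jE[\mathcal L_T]$.*

*Proof:* Fix a nonresonant $\Theta$ and consider the measure-preserving flow
$$(d,\sigma)\mapsto(d-t\mathbf 1,\sigma_t),\qquad d\in\prod_j\mathbb R/L_j\mathbb Z. \tag{8}$$
The $n$th Fourier coefficient in $d$ of a bounded invariant function is either zero or an eigenfunction of the shift with frequency $\sum_jn_j/L_j$. It therefore vanishes for $n\ne0$, and it is constant for $n=0$. Thus (8) is ergodic, and Birkhoff's theorem gives $\mathcal L_T\to\bar J$.

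For almost every $(\Theta,d)$ no tie ever occurs. By Proposition 1 and the theorems of Rademacher and Fubini, for almost every $(\Theta,d,\sigma)$ the function $Q(t)$ is differentiable for almost every $t$. Its Lipschitz bound for $t\le T$ is deterministic, and it holds on a neighborhood that does not depend on $\sigma$. Dominated convergence gives the remaining claims. ∎

### B. The Growth Law

Fix a nonresonant $\Theta$, two agents $j\ne l$, and an entry type of each. Choose $d_j$ and $d_l$ so that these entries tie at time $0$. Draw the other delays independently and uniformly, and let the system run from the remote past. Almost surely there is no other tie.

Let $Q^{jl}(t)$ be the cost rate if $j$ wins the tie, and $Q^{lj}(t)$ the cost rate if $l$ wins. The two agree outside $[0,2H]$. We define the *tie cost*
$$\Delta_{jl}=\sum_{\text{pairs of entry types}}\ \int_0^{2H}E\big[Q^{jl}(t)-Q^{lj}(t)\big]\,dt. \tag{9}$$
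Note that $\Delta_{lj}=-\Delta_{jl}$.

**Theorem 1.** *Under (B1)–(B4), almost everywhere and for each agent $j$,*
$$\lim_{T\to\infty}\frac{\nabla_j\mathcal L_T}{T}=\Big(\sum_{l\ne j}\frac{\Delta_{jl}}{L_l}\Big)\frac{\nabla_jL_j}{2L_j^2}. \tag{10}$$

*Proof:* Put $m_j=\bar E[\partial_jF]$. Since (8) is ergodic, $T^{-1}\int_0^T\partial_jQ\,dt\to m_j$ a.e. Integration by parts gives $T^{-2}\int_0^Tt\,\partial_jQ\,dt\to m_j/2$. By (6) and (7), the limit in (10) equals $m_j\nabla_jL_j/(2L_j)$. It remains to compute $m_j$.

Fix $\sigma$ and the other delays, and let $d_j$ run through one period. By Proposition 1(ii), $F$ is piecewise Lipschitz in $d_j$. It can jump only when an entry of $j$ meets an entry $s\in[-2H,0]$ of some agent $l\ne j$. This happens once for each such $s$ and each entry type of $j$.

These values of $d_j$ are distinct. For entries of the same agent $l$ this follows from nonresonance, and for entries of different agents it holds for almost all delays.

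As $d_j$ increases through such a value, priority passes from $j$ to $l$. Denote the left and right limits of $F$ by $F^{jl}$ and $F^{lj}$. Since $F$ is periodic, its continuous change must cancel its jumps:
$$\int_0^{L_j}\partial_jF\;\mathrm d d_j=\sum_{l\ne j}\ \sum_{\text{types of }j}\ \sum_{s}\big(F^{jl}-F^{lj}\big). \tag{11}$$

Now average over the other delays and $\sigma$. For each entry type of $l$, averaging over $d_l$ turns the sum over $s$ into $L_l^{-1}\int_{-2H}^0ds$. By stationarity of $\sigma$ and of the remaining agents' motion, the expected difference for a tie at time $s$ is $E[Q^{jl}(-s)-Q^{lj}(-s)]$. Hence $L_jm_j=\sum_{l\ne j}\Delta_{jl}/L_l$. ∎

Identity (11) is a rate conservation law in the sense of [15], applied to the delay instead of time. It shows that the sample cost can be a sawtooth, with a derivative that records the slopes and misses the jumps.

Whenever the limit in (10) is nonzero, the normalized gradient of agent $j$ tends to $\pm\nabla_jL_j/\|\nabla_jL_j\|$. The agent is then told only to lengthen or shorten its loop. The target locations, the rates and the traffic affect nothing but the sign.

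*Remark 1:* The idling and terminal terms of [1] do not affect (10). The idling term is the time average of a Lipschitz function of position. Splitting it into whole laps and a remainder shows that it is Lipschitz in $\Theta$ uniformly for $T\ge1$. The terminal term is $\sum_jZ_j(T)/T$. The proof of Proposition 1 applies to each $Z_j$, so this term has local Lipschitz constant $O(1)$ away from ties.

*Remark 2:* Our results concern the exact sample gradient. The appendices of [1], [2] differentiate the position while holding the curve parameter $\rho_j(t)$ fixed, although unit speed makes $\rho_j(t)$ depend on $\Theta_j$. This omits the growing term in (6), so we do not claim that the computations reported there diverge. However, the resulting vector is in general not the gradient. For example, it assigns zero queueing sensitivity to a deformation of the curve outside all ranges, however much that deformation changes the period.

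### C. Short Visits

The tie cost has a simple limit when the ranges are small and the transfers are fast.

**Proposition 3.** *Assume (B3), $C^1$ curve families, and the profile (2) with a common radius $r$. Suppose that at $\Theta^0$ every curve passes exactly once per lap through the target and once through the base. Let $h_j$ be the travel time of agent $j$ from the target to the base. Let $r\to0$, $\mu_jr\to\infty$ and $\beta_jr\to\infty$, and let $\Theta\to\Theta^0$ through nonresonant values whose curves pass within $r/2$ of both points. Then*
$$\Delta_{jl}\to(1-\alpha)\,E[\sigma]\,(h_j-h_l)\int_0^{\min(L_j,L_l)}\prod_{k\ne j,l}\Big(1-\frac{x}{L_k}\Big)_+dx. \tag{12}$$

*Proof:* For small $r$, each agent crosses each range once per lap, transversally and in time $O(r)$. The integral of its profile over a crossing is at least $r/4$. Every maximal chain of overlapping visits lasts $O(r)$ and begins with an unblocked visit, whose capacity tends to infinity. Each chain therefore empties $X$, and each base crossing empties the corresponding $Z_j$. So the queues are uniformly bounded, and (B4) holds with $H$ independent of $r$.

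For almost all values of the other delays, the tied visits overlap no other visit once $r$ is small. Let $W$ be the amount of data generated between the preceding passage of any agent and the tie. The winner leaves with $W+O(r)$, the loser leaves with $O(r)$, and $O(r)$ remains at the target. Later loads and target contents differ by $O(r)$ between the two experiments. Consequently,
$$\int_0^{2H}(Q^{jl}-Q^{lj})\,dt=(1-\alpha)W(h_j-h_l)+o(1).$$
In the limit, the preceding passage lies more than $x$ before the tie with probability $\prod_{k\ne j,l}(1-x/L_k)_+$ if $x<\min(L_j,L_l)$, and with probability zero otherwise. Bounded convergence gives (12). ∎

In this regime, with one target, $N\ge2$, $\alpha<1$ and $E[\sigma]>0$, an agent with strictly smallest $h_j$ has a negative coefficient in (10). Over long horizons, descent therefore lengthens the loop of the agent that delivers fastest.

## IV. Elliptical Trajectories

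We next show that the effect can persist over a whole parameter interval, with constant arrivals and both agents leaving the base at time $0$.

Place the base at $(0,0)$ and a single target at $(10,0)$. Take $\sigma\equiv1$ and the profile (2) with $r=1$. Two agents with common rates $\mu$ and $\beta$ start at $\rho=0$ and move at unit speed along the ellipses
$$\big(4.6(1-\cos\rho),\ \theta\sin\rho\big)\qquad\text{and}\qquad\big(5(1-\cos\rho),\ b\sin\rho\big). \tag{13}$$
The second ellipse is fixed, and we optimize over $\theta\in[5,\Lambda]$.

**Theorem 2.** *For every $\alpha\in[0,1)$ and $K>1$, there are positive constants $\Lambda,\mu,\beta,b,c,C,T_0$ such that the following hold for all $T\ge T_0$.*

*(i) $\mathcal L_T(\Lambda)\ge K\,\mathcal L_T(5)$.*

*(ii) Finitely many points divide $[5,\Lambda]$ into open intervals, on each of which $\mathcal L_T$ is Lipschitz and $\mathcal L_T(\theta)+cT\theta$ is nonincreasing.*

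*(iii) Every subinterval of length $C/T$ contains an upward jump of $\mathcal L_T$. The left limit at this jump is smaller than the values of $\mathcal L_T$ at all other nearby points.*

*Proof:* See Appendix II.

**Corollary 1.** *In the setting of Theorem 2, consider projected gradient descent on $\mathcal L_T$ from $\theta=5$, with positive step sizes $\nu_n$ satisfying $\sum_n\nu_n=\infty$. If the derivative exists at each iterate (one-sided at the endpoints), the iterates reach $\Lambda$ in finitely many steps. The cost is then at least $K$ times its initial value.*

*Proof:* By (ii), step $n$ either increases $\theta$ by at least $cT\nu_n$ or ends at $\Lambda$. The cost bound is (i). ∎

A line search, such as the Armijo rule used in [1], would reject increases in cost. By (iii), however, every parameter value is within $O(1/T)$ of a local infimum. Local optimality for $\mathcal L_T$ therefore says almost nothing about the trajectory in this example.

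## V. Consistent Gradient Estimation

To correct the estimator, we accompany each change of $\Theta_j$ by a change of $d_j$ that preserves the order of all recent entries. We then account for the effect of this change on the uniform distribution of $d_j$.

Fix an agent $j$ that visits the target and a time $t\ge2H$. Let $\mathcal S(t)$ consist of $t$ itself and the entry times of the other agents in $[t-2H,t]$. Form all differences $s-\tau$, where $s\in\mathcal S(t)$ and $\tau$ is a past or scheduled entry time of agent $j$.

Let $x_-<0<x_+$ be the differences closest to zero on either side, and let $\tau_-$ and $\tau_+$ be the corresponding entries of $j$. These are well defined almost everywhere. By (5), each derivative $\tau'_\pm=\nabla_j\tau_\pm$ has the explicit form $\nabla_je+k\nabla_jL_j$. Define
$$v=-\frac{x_+\tau'_--x_-\tau'_+}{x_+-x_-},\qquad w=\frac{\tau'_--\tau'_+}{x_+-x_-}, \tag{14}$$
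$$g_j(t)=\nabla_jQ(t)+v\,\partial_jQ(t)+\Big(w-\frac{\nabla_jL_j}{L_j}\Big)Q(t). \tag{15}$$
For an agent that never visits the target, set $g_j=0$.

**Theorem 3.** *Under (B1)–(B4), $\bar J$ is Lipschitz, and almost everywhere*
$$\lim_{T\to\infty}\frac1T\int_{2H}^Tg_j(t)\,dt=\nabla_j\bar J(\Theta). \tag{16}$$
*Moreover, for almost every $\Theta$, $\bar E[g_j(t)]=\nabla_j\bar J(\Theta)$ for all $t\ge2H$.*

*Proof:* Fix $\sigma$ and the parameters and delays of the other agents, and put
$$\Phi(\Theta_j)=\frac1{L_j}\int_0^{L_j}F\;\mathrm d d_j.$$
Cut the $d_j$ axis at the points $D=s-e(\Theta_j)-kL_j(\Theta_j)$, where $s\in\mathcal S(0)$. These include all values of $d_j$ at which agent $j$ has a tie in $[-2H,0]$. Their number per period is bounded.

We first show that $\Phi$ is Lipschitz, uniformly in the fixed variables. Move $\Theta_j$ along a segment of length $\varepsilon$. The period and the cut points in a bounded interval move by $O(\varepsilon)$. Outside a set of delays of measure $O(\varepsilon)$, no cut point is crossed, so $F$ changes by $O(\varepsilon)$ by Proposition 1(ii). On the exceptional set, $F$ is bounded. This proves the claim. Averaging over the fixed variables shows that $\bar J$ is Lipschitz in each $\Theta_j$, and hence in $\Theta$.

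Next we differentiate $\Phi$. For nonresonant $\Theta$ and almost all other delays, the cut points are distinct, so they keep their order near $\Theta_j$. For consecutive cut points $D_-<D_+$, write
$$\int_{D_-}^{D_+}F\;\mathrm d d_j=(D_+-D_-)\int_0^1F\big|_{d_j=(1-y)D_-+yD_+}\,dy.$$
The integrand on the right is Lipschitz in $\Theta_j$, uniformly in $y\in(0,1)$. By the theorems of Rademacher and Fubini, we may differentiate under the integral for almost all values of $\Theta$ and the fixed variables.

For $d_j\in(D_-,D_+)$ we have $x_\pm=D_\pm-d_j$ and $\nabla_jD_\pm=-\tau'_\pm$. Thus $v$ is the derivative of $(1-y)D_-+yD_+$ at fixed $y$, and $w=\nabla_j\log(D_+-D_-)$. It follows that
$$\nabla_j\int_{D_-}^{D_+}F\;\mathrm d d_j=\int_{D_-}^{D_+}\big(\nabla_jF+v\,\partial_jF+wF\big)\;\mathrm d d_j.$$
Summing over one period and differentiating the factor $1/L_j$ gives
$$\nabla_j\Phi=\frac1{L_j}\int_0^{L_j}G\;\mathrm d d_j,\qquad G=\nabla_jF+v\,\partial_jF+\Big(w-\frac{\nabla_jL_j}{L_j}\Big)F.$$

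On one period, all factors in $G$ except $w$ are bounded. The integral of $\|w\|$ between consecutive cut points is $\|\tau'_--\tau'_+\|$, which is also bounded. Hence $\bar E\|G\|<\infty$. Since $\Phi$ is uniformly Lipschitz, dominated convergence gives $\nabla_j\bar J=\bar E[G]$.

Finally, $G$ is periodic in every delay. This is immediate for $d_l$ with $l\ne j$. Replacing $d_j$ by $d_j-L_j$ adds $\nabla_jL_j$ to both $\tau'_\pm$, so it leaves $w$ unchanged and subtracts $\nabla_jL_j$ from $v$. Differentiating the periodicity relation for $F$ shows that the same replacement adds $\nabla_jL_j\,\partial_jF$ to $\nabla_jF$. These changes cancel.

Therefore $G$ is an integrable function on the phase space of (8), and $g_j(t)=G(\Theta,d-t\mathbf 1,\sigma_t)$. Birkhoff's theorem gives (16), and stationarity gives the last claim. ∎

The estimator retains the robustness to the arrival process emphasized in [1]. It uses one sample path and needs no knowledge of the arrival law beyond a valid bound $H$. It does not require simulating alternative outcomes of ties. The only new sample derivative is $\partial_jQ$, which corresponds to the position perturbation $-\dot s_j$. For a single agent with one visit per lap, $w=\nabla_jL_j/L_j$, and (15) reduces to a time dilation.

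## VI. Conclusions

We have shown that fixed-horizon unbiasedness does not make the sample gradient a reliable search direction for data harvesting. Under (B1)–(B4), its linear growth rate is almost everywhere an explicit combination of tie costs. Following this gradient can increase the queueing cost by an arbitrarily large factor, while the estimator (15) recovers the gradient of the long-run cost.

Theorems 1 and 3 exclude a null set of parameters and delays, which contains all teams with synchronized periods. We have not bounded the variance of (15) or tested it numerically. These issues, and queues with unbounded emptying times, are natural subjects for further work.

## Appendix I: Proof of Proposition 1

*(i)* Compare the system started empty at $0$ with the one started empty at $t-H$. They have the same connections, since connections depend only on positions. The second target queue is at most the first, so the two coincide once the first vanishes. By (B4), this happens by time $t-H/2$.

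From then on, corresponding on-board queues have the same input and the same service. They remain ordered and coincide once the larger one vanishes, which happens by time $t$. Shifting time by $t$ proves (i).

*(ii)* Boundedness follows from (B3) and (B4). A visit is shorter than a lap, so near a given $(\Theta,d)$ only the visits that begin in $[-2H,0]$ affect $F$. Their number is bounded.

Fix an order for these visits and denote them by $[a_k,b_k]$. If this is their order of entry, visit $k$ is connected during $[c_k,b_k]$, where
$$c_k=\min\{b_k,\max(a_k,b_1,\dots,b_{k-1})\}.$$
Use this formula throughout a neighborhood of $(\Theta,d)$. By (5), all the endpoints are Lipschitz in $(\Theta,d)$. So is the cumulative service offered to $X$, uniformly in time. Since $\Psi$ is Lipschitz in the supremum norm, the same holds for $X$.

The amount collected in visit $k$ up to time $s$ is the increment of $A-X$ over $[c_k,b_k]\cap[-H,s]$. This is Lipschitz in $(\Theta,d)$, because $A-X$ is Lipschitz in both time and the parameters. A second application of $\Psi$ shows that each $Z_j$ is Lipschitz. The constants depend on $\sigma$ only through its bound.

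*(iii)* For $t\le H$, the argument for (ii) applies directly to $Q(t)$. For $t\ge H$, choose integers $k_l=t/L_l+O(1)$ such that $\hat d_l=d_l-t+k_lL_l$ lies in $[0,L_l)$, and hold these integers fixed. By (i) and periodicity, $Q(t)=F(\Theta,\hat d,\sigma_t)$. This gives the Lipschitz bound, and the chain rule gives
$$\partial_jQ=\partial_jF,\qquad \nabla_jQ=\nabla_jF+k_j\,\nabla_jL_j\,\partial_jF.$$
The derivatives of $F$ at $\hat d$ are bounded by (ii), which proves (6). ∎

## Appendix II: Proof of Theorem 2

**1. Geometry.** On either ellipse, the squared distance to a point of the horizontal axis is a concave quadratic in $\cos\rho$, provided $\theta,b\ge5$. For both the target and the base, it is below $1$ at one end of $[-1,1]$ and above $1$ at the other. Each agent therefore crosses each range once per lap, transversally, and its profile first rises and then falls.

During a visit of agent 1, its coordinates satisfy $9\le x\le9.2$ and $|y|\le0.6$, and both are monotone on each half of the visit. The visit therefore lasts at most $1.6$. Visits of agent 2 and all base crossings pass through the center of the range and last between $2$ and $4$. In particular, agent 2 is always connected during the last $0.4$ time units of its visit.

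We also have $4\theta\le L_1\le2\pi\theta$, and $L_1'/L_1$ has a positive minimum on $[5,\Lambda]$.

**2. Choice of constants.** Put $\ell=L_1(\Lambda)\ge20$, and choose $\Lambda$ so that
$$\frac{(\ell-6)^2}{8\ell}>132K.$$
Choose $\mu$ and $\beta$ so that each of the following has service capacity greater than $2\ell$:

- an unblocked visit of agent 1;
- the last $0.4$ time units of a visit of agent 2;
- a base crossing of either agent.

One choice works for all $\theta\in[5,\Lambda]$ and all large $b$, since the crossings of agent 2 converge to diameters as $b\to\infty$. We require $L_2\ge20\ell$, and we fix $b$ in step 4.

**3. Bounds on the cost.** Call a visit *clearing* if it belongs to agent 2 or is an unblocked visit of agent 1. Every interval of length $L_1+8$ contains a complete clearing visit. Indeed, it contains an entry of agent 1 at distance at least $4$ from both ends, and this entry is either unblocked or lies in a visit of agent 2.

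Since $L_1+8<2\ell$, no busy period of $X$ is longer than $L_1+8$. Hence $X\le L_1+8$. Since also $L_1+12<2\ell$, every clearing visit empties $X$. Every load is at most $L_1+12$ and is delivered at the next base crossing. Thus (B4) holds and
$$0\le Q\le3(L_1+12). \tag{17}$$

At $\theta=5$, this gives $\mathcal L_T\le132$. At $\theta=\Lambda$, any two consecutive visits of agent 1 enclose a visit-free interval of length at least $(\ell-6)/2$, on which $X$ grows at rate $1$. Therefore $\liminf_T\mathcal L_T(\Lambda)\ge(\ell-6)^2/(8\ell)$, which proves (i).

**4. Sensitivity to a delay.** Keep $d_2=0$, let $d_1$ be near $0$, and consider $(\theta,d_1)$ with no ties.

Define the *cutoff* of a visit as its last instant with $\mu P_j\ge1$. A clearing visit can empty $X$ only while $\mu P_j\ge1$. Since the profile is unimodal, $X$ then stays at zero until the cutoff. After the cutoff, agent $j$ collects an amount $q_j$ that does not depend on $d_1$.

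Consider a visit of agent 2 with cutoff $\kappa_2$. Let $\kappa_1$ be the cutoff of the last visit of agent 1 that began before it. That visit is unblocked, so $X(\kappa_1)=X(\kappa_2)=0$. Agent 2 therefore leaves with the load
$$\kappa_2-\kappa_1-q_1+q_2,$$
whose derivative with respect to $d_1$ is $-1$.

It follows that $\partial_1Z_2=-1$ while agent 2 travels from the target's range to the base's range, which takes at least $L_2/2-4$. During the base crossing $|\partial_1Z_2|\le1$, and on the return trip $\partial_1Z_2=0$.

Let $f(t-d_1)$ be the periodic value of $X+(1-\alpha)Z_1$ when agent 1 operates alone. Within $3\ell$ of an entry of agent 2, that agent has left, and agent 1 has made a clearing visit and delivered its load. From then until the next entry of agent 2, the pair $(X,Z_1)$ equals the single-agent periodic solution. The same holds from time $3\ell$ until the first entry of agent 2. On each such interval, the $d_1$ derivative of $X+(1-\alpha)Z_1$ is $-\dot f(t-d_1)$, whose integral is at most $\max f\le4\ell$.

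At an entry of agent 2, the state is thus the single-agent state with $Z_2=0$. Over the next $3\ell$ time units, the Lipschitz argument of Appendix I bounds the $d_1$ derivatives of all queues in terms of $\ell$, $\mu$ and $\beta$ only. Here we use the fact that the speeds and the Lipschitz constant of (2) equal $1$.

Adding these contributions, the integral of $\partial_1Q$ between consecutive entries of agent 2 is at most $-(1-\alpha)L_2/2+C_1$, where $C_1$ does not depend on $b$ or $\theta$. Fix $b$ so large that this is at most $-(1-\alpha)L_2/4$. Since $\partial_1Q$ is bounded,
$$\int_t^T\partial_1Q(s)\,ds\le-\frac{1-\alpha}{4}(T-t)+C_2,\qquad 0\le t\le T, \tag{18}$$
uniformly in $\theta$ and small $d_1$.

**5. The slope.** As in Proposition 2, we may differentiate under the integral for almost every $(\theta,d_1)$. By (6) and (18),
$$\frac{\partial\mathcal L_T}{\partial\theta}=\frac{L_1'}{L_1T}\int_0^T\!\!\int_t^T\partial_1Q(s)\,ds\,dt+O(1)\le-\frac{(1-\alpha)L_1'}{8L_1}\,T+O(1).$$
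This is at most $-cT$ for some $c>0$ and all large $T$.

At $d_1=0$, each entry time of agent 1 is analytic in $\theta$. It is nonconstant, because it is unbounded as $\theta\to\infty$. So only finitely many $\theta\in[5,\Lambda]$ produce a tie in $[-2H,T]$.

Near any other point $(\theta,0)$, the cost is jointly Lipschitz in $(\theta,d_1)$, with constant $O(T)$. There $\mathcal L_T+cT\theta$ is nonincreasing in $\theta$ for almost every $d_1$, and hence for $d_1=0$ by continuity. This proves (ii).

By (ii) and (17), an interval without an upward jump has length at most $3(\ell+12)/(cT)$. Immediately to the left of an upward jump the cost is strictly decreasing, and immediately to the right it exceeds the left limit. This proves (iii). ∎

## References

[1] Y. Khazaeni and C. G. Cassandras, "An optimal control approach for the data harvesting problem," arXiv:1503.06133, 2015.

[2] Y. Khazaeni and C. G. Cassandras, "Event-driven trajectory optimization for data harvesting in multi-agent systems," arXiv:1608.06336, 2016.

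[3] C. G. Cassandras, Y. Wardi, C. G. Panayiotou, and C. Yao, "Perturbation analysis and optimization of stochastic hybrid systems," *European Journal of Control*, vol. 16, 2010.

[4] X. Lin and C. G. Cassandras, "An optimal control approach to the multi-agent persistent monitoring problem in two-dimensional spaces," arXiv:1308.0345, 2013.

[5] P. Glasserman, J.-Q. Hu, and S. G. Strickland, "Strongly consistent steady-state derivative estimates," *Probability in the Engineering and Informational Sciences*, vol. 5, 1991.

[6] P. Heidelberger, X.-R. Cao, M. A. Zazanis, and R. Suri, "Convergence properties of infinitesimal perturbation analysis estimates," *Management Science*, vol. 34, 1988.

[7] W.-B. Gong and Y.-C. Ho, "Smoothed (conditional) perturbation analysis of discrete event dynamical systems," *IEEE Transactions on Automatic Control*, vol. 32, 1987.

[8] R. Y. Rubinstein, "Sensitivity analysis of discrete event systems by the 'push out' method," *Annals of Operations Research*, vol. 39, 1992.

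[9] Y. Peng, M. C. Fu, J.-Q. Hu, and B. Heidergott, "A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters," *Operations Research*, vol. 66, 2018.

[10] J. A. Krakos, Q. Wang, S. R. Hall, and D. L. Darmofal, "Sensitivity analysis of limit cycle oscillations," *Journal of Computational Physics*, vol. 231, 2012.

[11] Q. Wang, R. Hu, and P. Blonigan, "Least squares shadowing sensitivity analysis of chaotic limit cycle oscillations," *Journal of Computational Physics*, vol. 267, 2014.

[12] H. Dankowicz and J. Sieber, "Sensitivity analysis for periodic orbits and quasiperiodic invariant tori using the adjoint method," arXiv:2111.02122, 2021.

[13] D. J. Lea, M. R. Allen, and T. W. N. Haine, "Sensitivity analysis of the climate of a chaotic system," *Tellus A*, vol. 52, 2000.

[14] S. C. Pinto, S. B. Andersson, J. M. Hendrickx, and C. G. Cassandras, "Multi-agent persistent monitoring of targets with uncertain states," arXiv:2004.09647, 2020.

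[15] M. Miyazawa, "Rate conservation laws: a survey," *Queueing Systems*, vol. 15, 1994.
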